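# Gelfand numbers of weighted mixed Wiener classes for small and limiting smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the Gelfand numbers of $\mathcal A_p^\alpha(\mathbb T^d)\to L_q(\mathbb T^d)$ for $1<p<2$, $1\le q<\infty$ and every $\alpha\le 1-\frac1p+(\frac12-\frac1q)_+$ for which the embedding is compact. This is the range left by Moeller's theorems. It splits into up to four regimes, two of which are limiting cases. For $0<p\le1$, $2<q<\infty$ and $0<\alpha\le\frac12-\frac1q$ we find the order up to a power of $\log\log n$. For $q=2$, $0<p<2$ and all $\alpha>0$ we prove two-sided estimates with constants independent of the dimension.

**Outline**

1. Introduction
2. Gelfand numbers
3. Best trigonometric $m$-term approximation
4. Sampling numbers

## 1. Introduction

### Weighted mixed Wiener spaces

The torus $\mathbb T^d$ carries its normalized measure, and scalars are complex. Put $w(\mathbf k)=\prod_{i=1}^d(1+|k_i|)$. For $0<p\le2$ and $\alpha>0$, the space $\mathcal A_p^\alpha=\mathcal A_p^\alpha(\mathbb T^d)$ consists of all $f\in L_2$ with

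$$\|f\|_{\mathcal A_p^\alpha}=\|w^\alpha\hat f\|_{\ell_p(\mathbb Z^d)}<\infty .$$

We enumerate the frequencies so that their weights satisfy $1=w_1\le w_2\le\dots$. Throughout, a prime denotes the conjugate exponent, and

$$\lambda=\frac1p-\frac12,\qquad \beta=\Big(\frac12-\frac1q\Big)_+,\qquad \gamma=\Big(1-\frac1p\Big)_+,\qquad \kappa=\alpha+\lambda-\beta,\qquad \alpha_1=\beta+\gamma .$$

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ may depend on $d,p,q,\alpha$.

### Quasi s-numbers

The Gelfand numbers of an operator $T:X\to Y$ are

$$c_n(T)=\inf\big\{\|T|_E\|:\ E\subset X \text{ a closed subspace},\ \operatorname{codim}E<n\big\}.$$

We write $c_n(\mathcal A_p^\alpha)_q$ for those of the embedding into $L_q$. With $\Sigma_n$ the set of trigonometric polynomials having at most $n$ terms, the best $n$-term widths and the non-linear sampling numbers are

$$\sigma_n(X)_q=\sup_{\|f\|_X\le1}\inf_{s\in\Sigma_n}\|f-s\|_q,\qquad
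\varrho_n(X)_q=\inf_{t_1,\dots,t_n}\ \inf_{\varphi:\mathbb C^n\to L_q}\ \sup_{\|f\|_X\le1}\|f-\varphi(f(t_1),\dots,f(t_n))\|_q .$$

### Motivation

Several $s$-numbers of weighted Wiener algebras were found by Nguyen, Nguyen and Sickel [3]. Moeller determined the Gelfand numbers in $L_2$ for $\alpha>(1-1/p)_+$ and has recently extended the result to $L_q$.

**Proposition 1** ([1, Theorem 2] for $q=2$; [2, Theorems 6.1 and 6.3]). *Let $0<p\le2\le q<\infty$, or let $1\le p,q\le2$. If $\alpha>\alpha_1$, then*

$$c_n(\mathcal A_p^\alpha)_q\asymp n^{-\kappa}(\log n)^{(d-1)(\alpha-\beta)} .$$

The embedding is compact already for $\alpha>(\beta-\lambda)_+$. Single exponentials and Dirichlet kernels of dyadic blocks show that this condition is also necessary. We study the interval $(\beta-\lambda)_+<\alpha\le\alpha_1$.

- For $1<p<2$ and $1\le q<\infty$, Theorem 2 gives the exact order on the whole interval.
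- For $p\le1$ the interval is non-empty only if $q>2$. For $2<q<\infty$, Theorem 3 gives the exact powers of $n$ and $\log n$. For $d\ge2$ it leaves a gap of a power of $\log\log n$, which we do not close.
- For $q=2$ and $0<p<2$, Theorem 4 removes from [1, Theorem 2] both the smoothness restriction and the dependence of the constants on $d$.

That widths change their rate at small smoothness goes back to Kashin [4]. For diagonal operators see Linde [5] and Hinrichs, Prochno and Sonnleitner [6]. The exponent $\alpha p'/2$ below appears for $d=1$, $q=2$ in [6, Corollary 5], and case (i) of Theorem 2 is within reach of Gluskin's finite-dimensional estimates [7]. The main content of that theorem is in cases (ii)–(iv).

Our upper bounds treat many hyperbolic layers with one subspace, using the low $M^*$-estimate as in [6]. Our lower bounds rest on a weighted form of the standard inequality between rank, trace and Hilbert–Schmidt norm. We apply it to Dirichlet kernels whose sizes vary from layer to layer. This is related to Gluskin's averaging method [7] and to Malykhin's simultaneous treatment of many levels in a limiting case [8].

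### Relations between s-numbers

If $\alpha>\gamma$, point evaluations are continuous on $\mathcal A_p^\alpha$. A recovery map cannot distinguish $f$ from $-f$ when $f$ vanishes at all nodes. Hence

$$\varrho_n(\mathcal A_p^\alpha)_q\ge c_{n+1}(\mathcal A_p^\alpha)_q. \tag{1}$$

## 2. Gelfand numbers

For $0<p<2$ and $n\ge3$ put

$$\theta=\Big(1-\frac\beta\lambda\Big)_+,\qquad \alpha_0=\gamma\theta,\qquad b=(\log n)^{d-1},\qquad L=\log(eb).$$

Thus $L=1$ if $d=1$, and $L\asymp\log\log n$ if $d\ge2$.

**Theorem 2.** *Let $d\in\mathbb N$, $1<p<2$, $1\le q<\infty$ and $(\beta-\lambda)_+<\alpha\le\alpha_1$. Then for $n\ge3$*

$$c_n(\mathcal A_p^\alpha)_q\asymp
\begin{cases}
n^{-\alpha p'/2}(\log n)^{(d-1)\alpha}, & \text{(i)}\ \ \alpha<\alpha_0,\\[2pt]
n^{-\alpha p'/2}(\log n)^{d\alpha}, & \text{(ii)}\ \ \alpha=\alpha_0,\\[2pt]
n^{-\kappa}(\log n)^{2(d-1)\kappa/p'}, & \text{(iii)}\ \ \alpha_0<\alpha<\alpha_1,\\[2pt]
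n^{-1/2}(\log n)^{(d-1)/p'}L^{1/p'}, & \text{(iv)}\ \ \alpha=\alpha_1>\alpha_0 .
\end{cases}$$

For $q\le2$ we have $\alpha_0=\alpha_1=1/p'$, so only (i) and (ii) occur. For $2<q<p'$ all four cases occur, and for $q\ge p'$ only (iii) and (iv). In (iii) the logarithmic exponent exceeds the one obtained by continuing Proposition 1 by $2\lambda(d-1)(\alpha_1-\alpha)$.

**Theorem 3.** *Let $d\in\mathbb N$, $0<p\le1$, $2<q<\infty$ and $0<\alpha\le\frac12-\frac1q$. Then for $n\ge3$*

$$n^{-\kappa}\lesssim c_n(\mathcal A_p^\alpha)_q\lesssim n^{-\kappa}L^{\kappa}.$$

**Theorem 4.** *Let $\alpha>0$. For all $n,d\in\mathbb N$, with constants depending only on $p$ and $\alpha$,*

$$c_n(\mathcal A_p^\alpha)_2\asymp w_n^{-\alpha}\min\Big\{1,\ \frac1n\log\Big(2+\frac d{\log(2n)}\Big)\Big\}^{\lambda}\qquad\text{if }0<p\le1, \tag{2}$$

$$c_n(\mathcal A_p^\alpha)_2\asymp\sup_{M\ge n}\min\Big\{w_M^{-\alpha},\ n^{-1/2}\Big(\sum_{j=n}^Mw_j^{-\alpha p'}\Big)^{1/p'}\Big\}\qquad\text{if }1<p<2. \tag{3}$$

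The numbers $w_n^{-\alpha}$ are the approximation numbers of the Sobolev embedding $\mathcal A_2^\alpha\to L_2$. Their dependence on $d$ is studied in [9].

### Diagonal operators

We use two results from the literature.

**Proposition 5** (Pajor and Tomczak-Jaegermann [10]). *Let $B\subset\mathbb R^N$ be a symmetric convex body, $g$ a standard Gaussian vector and $m\in\mathbb N$. There is a subspace $E$ of codimension less than $m$ such that*

$$\sup_{y\in B\cap E}\|y\|_2\le Cm^{-1/2}\,\mathbb E\sup_{y\in B}\langle g,y\rangle ,$$

*where $C$ is an absolute constant.*

In $\mathbb C^N=\mathbb R^{2N}$ we may replace $E$ by $E\cap iE$, which has complex codimension less than $m$.

**Proposition 6** (Foucart, Pajor, Rauhut and Ullrich [11, Theorem 1.1]). *Let $0<p\le1$ and $1\le m<N$. Every subspace of $\mathbb R^N$ of codimension at most $m$ contains some $x\ne0$ with*

$$\|x\|_2\ge c(p)\min\{1,\ m^{-1}\log(eN/m)\}^{\lambda}\,\|x\|_p,\qquad c(p)>0 .$$

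For a non-negative null sequence $\tau$, let $D_\tau:\ell_p\to\ell_2$ be multiplication by $\tau$, and let $\tau^*$ be the non-increasing rearrangement of $\tau$. Part (a) of the next lemma is standard. Part (b) refines the case $p=1$ of [6, Theorem A] and extends it to $p<1$, using weighted norms of the kind found in [12].

**Lemma 7.** *(a) If $1<p<2$, then $c_n(D_\tau)\le C(p)\,n^{-1/2}\|\tau\|_{p'}$. Consequently, for $M\ge n$,*

$$c_{2n}(D_\tau)\le\tau_M^*+C(p)\,n^{-1/2}\Big(\sum_{n\le j<M}(\tau_j^*)^{p'}\Big)^{1/p'}. \tag{4}$$

*(b) There is an absolute constant $K_0\in\mathbb N$, $K_0\ge2$, such that for $0<p\le1$*

$$c_{K_0n}(D_\tau)\le2\sup_{j\ge n}\tau_j^*\min\{1,\ n^{-1}\log(ej/n)\}^\lambda .$$

*Proof.* (a) Since $\|D_\tau\|=\sup\tau$, we may assume that $\tau$ has finite support. Apply Proposition 5 to the image of the unit ball of $\ell_p$, and use $\mathbb E\|\tau g\|_{p'}\le C(p)\|\tau\|_{p'}$. For (4), rearrange $\tau$ and annihilate the first $n-1$ coordinates. Apply the bound just proved on $n\le j<M$ and the operator norm on the rest.

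(b) Assume $\tau=\tau^*$. Put $v_j=n^{-1}\log(ej/n)$, let $J$ be the finite set $\{j>n:v_j<1\}$, and let

$$B=\Big\{y\in\mathbb C^J:\ \sum_j\sqrt{v_j}\,|y_j|\le1,\ \|y\|_2\le1\Big\}.$$

The complex coordinates of $g$ satisfy $\mathbb P(|g_j|>t)=e^{-t^2/2}$. For $t_j=2\sqrt{nv_j}$ this gives $\mathbb E(|g_j|-t_j)_+^2\le2e^{-t_j^2/2}=2n^2/(ej)^2$. Therefore

$$\mathbb E\sup_{y\in B}|\langle g,y\rangle|\le2\sqrt n+\Big(\sum_{j>n}\frac{2n^2}{(ej)^2}\Big)^{1/2}\le3\sqrt n .$$

By Proposition 5 there is a subspace $E$ of codimension $O(n)$ with $\|y\|_2\le\frac12$ on $B\cap E$. Homogeneity and Hölder's inequality, with $\vartheta=1/(2\lambda)\in(0,1]$, give

$$\|y\|_2\le\sum_j\sqrt{v_j}\,|y_j|\le\|v^\lambda y\|_p^{\vartheta}\,\|y\|_2^{1-\vartheta}\qquad(y\in E).$$

So $\|y\|_2\le\|v^\lambda y\|_p$ on $E$. Now require $x_1=\dots=x_n=0$ and $(\tau_jx_j)_{j\in J}\in E$. On the remaining coordinates, where $v_j\ge1$, use the operator norm. ∎

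The following inequalities reduce estimates in $L_q$ to diagonal operators.

**Lemma 8.** *Let $0<p<2$, $1\le q<\infty$, $f\in\mathcal A_p^\alpha$ and $x=w^\alpha\hat f$. Then*

$$\|f\|_q\lesssim\|w^{\beta-\alpha}x\|_2, \tag{5}$$

$$\|f\|_q\lesssim\|w^{-\kappa}x\|_p\qquad\text{if }\beta\ge\lambda, \tag{6}$$

$$\|f\|_q\le\|x\|_p^{1-\theta}\,\|w^{-\alpha/\theta}x\|_2^{\theta}\qquad\text{if }\beta<\lambda. \tag{7}$$

*Proof.* For $q\le2$ we have $\beta=0$ and $\theta=1$, and only $\|f\|_q\le\|f\|_2$ is asserted. Let $q>2$.

Inequality (5) is the Sobolev embedding $H^\beta(\mathbb T)\subset L_q(\mathbb T)$, applied in each variable with the help of Minkowski's inequality.

For (6), the map $\hat f\mapsto f$ is bounded into $L_q$ from $\ell_{q'}$ by the Hausdorff–Young inequality, and from $\ell_2$ with weight $w^\beta$ by (5). Stein–Weiss interpolation [13, Section 5.5] with parameter $1-\lambda/\beta$ gives $\|f\|_q\lesssim\|w^{\beta-\lambda}\hat f\|_p$.

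For (7), combine $\|f\|_q\le\|\hat f\|_{q'}$ with Hölder's inequality. Here $\frac1{q'}=\frac{1-\theta}p+\frac\theta2$ and $|\hat f|=|x|^{1-\theta}|w^{-\alpha/\theta}x|^\theta$. ∎

### Hyperbolic crosses

Let $\nu(t)=\#\{\mathbf k:w(\mathbf k)\le t\}$ for $t\ge1$. For fixed $d$ we have the classical relations

$$\nu(t)\asymp t\log^{d-1}(2t),\qquad w_j\asymp j\log^{-(d-1)}(2j). \tag{8}$$

A *box* is a product of finite intervals of integers. For $\mathbf s\in\mathbb N_0^d$ we call the box $\{\mathbf k\in\mathbb N_0^d:2^{s_i}\le1+k_i<2^{s_i+1}\text{ for all }i\}$ a *block*. The *layer* $\square_j$ is the union of the blocks with $|\mathbf s|_1=j$. On this layer $2^j\le w<2^{j+d}$, and

$$C_j:=\#\square_j=2^j\binom{j+d-1}{j}.$$

Each block in $\square_j$ has $2^j$ points. By repeated halving it can be cut into boxes of cardinality $2^i$, for any $0\le i\le j$.

Theorem 4 requires a growth estimate that is uniform in $d$.

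**Lemma 9.** *Put $h(t)=\log(2+d/\log(2t))$. For all $t\ge1$ and $n\in\mathbb N$, with absolute constants,*

$$w_{2n}\le2w_n,\qquad \log\frac{\nu(2t)}{\nu(t)}\asymp h(t),\qquad h(w_n)\asymp h(n).$$

*Proof.* Replacing $k_1$ by $2k_1$ or $2k_1+1$ at most doubles $w$. Hence $\nu(2t)\ge2\nu(t)$, and so $w_{2n}\le2w_n$.

A vector with $w(\mathbf k)\le t$ has at most $m=\lfloor\log_2t\rfloor$ non-zero entries. Changing a zero entry to $1$ doubles $w$, and each resulting vector arises at most $m+1$ times. Thus $\nu(2t)/\nu(t)\ge\max\{2,\frac{d-m}{m+1}\}$. This gives the lower bound in the second assertion.

For the upper bound let $t<w(\mathbf k)\le2t$. Then $w(\mathbf k)\ge\max\{2,t\}\ge\sqrt{2t}$. If $k_i\ne0$, replacing $k_i$ by $\lfloor(1+|k_i|)/2\rfloor-1$ produces a vector $\mathbf k'$ with $w(\mathbf k')\le t$ and $1+|k_i|\le3(1+|k_i'|)$. A pair $(\mathbf k',i)$ arises at most four times. Therefore

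$$\tfrac12\log(2t)\,\big(\nu(2t)-\nu(t)\big)\le\sum_{t<w(\mathbf k)\le2t}\ \sum_{i=1}^d\log(1+|k_i|)\le4\nu(t)\,(d\log3+\log t),$$

which proves the second assertion.

Finally let $t=w_n$. Since $t\le n$, we have $h(n)\le h(t)$. With $r=\lceil\log_2t\rceil$, the second assertion and $\nu(1)=1$ give

$$\log n\le\log\nu(2^r)\lesssim\sum_{0\le i<r}h(2^i)\le\sum_{0\le i<r}\Big(h(t)+\log\frac{r+1}{i+1}\Big)\lesssim h(t)\log(2t).$$

For $z=d/\log(2t)$ it follows that $h(n)\ge\log\big(2+cz/\log(2+z)\big)\gtrsim\log(2+z)=h(t)$. ∎

### Decomposition of the diagonal operator

In Theorems 2 and 3 the asserted rates change by a bounded factor when $n$ is multiplied by a constant. It therefore suffices to take $n$ large and to impose $O(n)$ linear conditions. Let $x=w^\alpha\hat f$ with $\|x\|_p\le1$. If $\beta<\lambda$, put $a=\alpha/\theta$ and note that

$$\theta(a+\lambda)=\kappa. \tag{9}$$

*Upper bounds in Theorem 2 (i) and (ii).* Here $\beta<\lambda$ and $a\le\gamma=1/p'$. Apply (4) with $\tau=w^{-a}$ and $M=\lceil n^{p'/2}\rceil$. By (8), $\tau_M^*\asymp(b/M)^a$. The sum in (4) is $\lesssim M(b/M)^{ap'}$ if $a<\gamma$, and $\lesssim b\log n$ if $a=\gamma$. Since $M^\gamma\asymp n^{1/2}$, there are $O(n)$ conditions that ensure

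$$\|w^{-a}x\|_2\lesssim
\begin{cases}(n^{-p'/2}b)^a,&a<\gamma,\\ (n^{-p'/2}b\log n)^a,&a=\gamma.\end{cases}$$

Inequality (7) gives both bounds.

*Upper bounds in Theorem 2 (iii) and (iv).* Put $H=nb^{-2\gamma}\ge n/b$. Since $\lambda+\gamma=\frac12$,

$$n^{-1/2}b^\gamma=H^{-1/2},\qquad \kappa=\tfrac12-(\alpha_1-\alpha). \tag{10}$$

The asserted orders are $H^{-\kappa}$ in (iii) and $H^{-\kappa}L^\gamma$ in (iv). Write $f=f_0+f_1+f_2$ according to the frequency ranges

$$w\le n/b,\qquad n/b<w\le H,\qquad w>H .$$

By (8), $O(n)$ conditions ensure $f_0=0$.

The second range is covered by the shells $2^{-i-1}H<w\le2^{-i}H$ with $0\le i\le\log_2(Hb/n)$. There are $O(L)$ of them, and the $i$-th has $O(2^{-i}Hb)$ points. By (5), Lemma 7(a) and (10), fewer than $n$ conditions ensure

$$\|f_1\|_q\lesssim n^{-1/2}\Big(b\sum_i(2^{-i}H)^{p'(\alpha_1-\alpha)}\Big)^{\gamma}\lesssim
\begin{cases}H^{-\kappa},&\alpha<\alpha_1,\\ H^{-\kappa}L^\gamma,&\alpha=\alpha_1.\end{cases}$$

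If $\beta\ge\lambda$, then (6) and $\kappa>0$ give $\|f_2\|_q\lesssim H^{-\kappa}$. If $\beta<\lambda$, then $\alpha>\alpha_0$ means $ap'>1$, so $\sum_{w>H}w^{-ap'}\lesssim bH^{1-ap'}$ by (8). By (7), Lemma 7(a), (9) and (10), fewer than $n$ conditions ensure

$$\|f_2\|_q\lesssim\big(n^{-1/2}b^\gamma H^{\gamma-a}\big)^\theta=H^{-\theta(a+\lambda)}=H^{-\kappa}.$$

*Upper bound in Theorem 3.* Now $\beta<\frac12\le\lambda$. Put $H=n/L$ and split $f=f_1+f_2$ according to $w\le H$ and $w>H$.

The sequence $w^{\beta-\alpha}\mathbf 1_{\{w\le H\}}$ is bounded by $H^{\beta-\alpha}$ and has $O(nb)$ non-zero terms. By (5) and Lemma 7(b), $O(n)$ conditions ensure

$$\|f_1\|_q\lesssim H^{\beta-\alpha}(L/n)^\lambda=H^{-\kappa}.$$

For $\tau=w^{-a}\mathbf 1_{\{w>H\}}$ we have $\tau_j^*\le\min\{H^{-a},w_j^{-a}\}$. If $n\le j\le nb$, then $\log(ej/n)\le L$. If $j=tnb$ with $t\ge1$, then $\log(ej/n)\le L\log(et)$, while $w_j\gtrsim n\sqrt t\ge H\sqrt t$ by (8). The supremum in Lemma 7(b) is therefore $\lesssim H^{-a}(L/n)^\lambda=H^{-a-\lambda}$. By (7) and (9), $O(n)$ conditions ensure $\|f_2\|_q\lesssim H^{-\kappa}$. ∎

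### Lower bounds across several layers

Let $\Lambda$ be a finite disjoint union of boxes $R$, and let $\mathcal T(\Lambda)$ be the space of trigonometric polynomials with frequencies in $\Lambda$. Let $\tau$ be a positive function on $\Lambda$ with a constant value $\tau_R$ on each box. Put

$$\eta_{\mathbf k}=\tau_R|R|^\beta\qquad(\mathbf k\in R).$$

**Lemma 10.** *Let $1<p\le2$ and $1\le q<\infty$. If $q<2$, suppose that all boxes are single points. Assume that*

$$S:=\sum_{\mathbf k\in\Lambda}\eta_{\mathbf k}^{p'}\ge16\,n\max_{\mathbf k\in\Lambda}\eta_{\mathbf k}^{p'}. \tag{11}$$

*If $\|f\|_q\le\varepsilon\|\hat f/\tau\|_p$ on a subspace $E\subset\mathcal T(\Lambda)$ of codimension less than $n$, then*

$$\varepsilon\ge\frac1{4A}\min\Big\{\min_R\tau_R|R|^{\beta-\lambda},\ n^{-1/2}S^{1/p'}\Big\}. \tag{12}$$

*Here $A$ depends only on $d$ and $q$, and $A=1$ if all boxes are single points. In particular, if $\tau\le w^{-\alpha}$ on $\Lambda$, the right-hand side of (12) is a lower bound for $c_n(\mathcal A_p^\alpha)_q$.*

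*Proof.* For a box $R$ whose sides have $N_1,\dots,N_d$ points, consider the $|R|$ functions

$$u(\mathbf x)=|R|^{-1/2}\sum_{\mathbf k\in R}e^{i\mathbf k\cdot(\mathbf x-\mathbf t)},\qquad t_i\in\frac{2\pi}{N_i}\{0,\dots,N_i-1\}.$$

Over all boxes they form an orthonormal basis of $\mathcal T(\Lambda)$. For $2\le q<\infty$, the univariate Dirichlet kernel with $N$ terms has $L_{q'}$-norm $O(N^{1/q})$. Hence $\|u\|_{q'}\le A|R|^{-\beta}$. For a single point this holds with $A=1$ and every $q$. Also $\|\hat u/\tau\|_p=|R|^\lambda/\tau_R$.

On $E$ we have $|\langle f,u\rangle|\le A\varepsilon|R|^{-\beta}\|\hat f/\tau\|_p$. The Hahn–Banach theorem provides $z_u\in\mathcal T(\Lambda)$ with

$$u-z_u\perp E,\qquad \|\tau\hat z_u\|_{p'}\le A\varepsilon|R|^{-\beta}. \tag{13}$$

Define a linear operator $Z$ on $\mathcal T(\Lambda)$ by $Zu=z_u$. Then $I-Z$ has rank less than $n$. By (13),

$$|\langle z_u,u\rangle|\le A\varepsilon|R|^{\lambda-\beta}/\tau_R .$$

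We may assume that this is at most $\frac12$ for every $u$, since otherwise (12) holds.

Let $\Gamma$ and $\Delta$ be the Fourier multipliers whose symbols on $R$ are $\tau_R\,\eta^{p'\lambda}$ and $|R|^\beta\eta^{p'/2}$. The symbols are constant on each box, so both operators are also diagonal in the basis $(u)$. Their product has symbol $\eta^{1+p'/p}=\eta^{p'}$. By our assumption and (11),

$$|\operatorname{tr}\Gamma(I-Z)\Delta|\ge\frac S2,\qquad \|\Gamma\Delta\|_{\rm HS}^2=\sum_{\mathbf k}\eta_{\mathbf k}^{2p'}\le\frac{S^2}{16n}.$$

Since $\frac12=\lambda+\frac1{p'}$, Hölder's inequality and (13) give $\|\Gamma z_u\|_2\le S^\lambda A\varepsilon|R|^{-\beta}$. Summing over the basis,

$$\|\Gamma Z\Delta\|_{\rm HS}^2\le A^2\varepsilon^2S^{2\lambda+1}=A^2\varepsilon^2S^{2/p}.$$

An operator $W$ of rank at most $n$ satisfies $|\operatorname{tr}W|\le\sqrt n\,\|W\|_{\rm HS}$. For $W=\Gamma(I-Z)\Delta$ this gives

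$$\frac S2\le\frac S4+A\varepsilon\sqrt n\,S^{1/p},$$

which proves (12). The last assertion holds because $\|f\|_{\mathcal A_p^\alpha}\le\|\hat f/\tau\|_p$ on $\mathcal T(\Lambda)$. ∎

In the following applications $n$ is large and $\tau=2^{-(j+d)\alpha}$ on $\square_j$. Every layer used has $j\asymp\log n$, so $C_j\asymp2^jb$.

*Lower bound in Theorem 2 (i).* Take the first layer with $C_j\ge16n^{p'/2}$ and cut it into single points. Then $2^j\asymp n^{p'/2}/b$, and (11) holds because $\eta=\tau$ is constant. Both terms of the minimum in (12) are at least $\tau\asymp(n^{-p'/2}b)^\alpha$.

*Lower bound in Theorem 2 (ii).* Here $\alpha=\gamma\theta$. The asserted order is $\delta^\theta$, where $\delta=n^{-1/2}(b\log n)^\gamma$. Fix $1<s_1<s_2<p'/2$ and use all layers with $n^{s_1}\le2^j\le n^{s_2}$. Their number is $\asymp\log n$. For large $n$, the numbers $y_j=2^{-j\gamma}/\delta$ satisfy

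$$1\le y_j\le2^{-j\gamma}n^{1/2}\le2^{j\lambda}.$$

If $q>2$, cut the blocks of $\square_j$ into boxes of cardinality $m_j$, the largest power of two not exceeding $y_j^{1/\lambda}$. If $q\le2$, take $m_j=1$. In both cases $m_j^\beta\asymp y_j^{1-\theta}$ and $m_j^\lambda\le y_j$. Since $\tau\asymp(\delta y_j)^\theta$ on $\square_j$, we have on this layer

$$\eta\asymp\delta^\theta y_j=\delta^{\theta-1}2^{-j\gamma},\qquad \tau\, m_j^{\beta-\lambda}\gtrsim\delta^\theta .$$

All layers thus contribute comparable amounts to $S$, and

$$S\asymp\delta^{(\theta-1)p'}\,b\log n,\qquad n\max\eta^{p'}\lesssim\delta^{(\theta-1)p'}n^{1-s_1}.$$

So (11) holds for large $n$, and $n^{-1/2}S^{\gamma}\asymp\delta^\theta$. Lemma 10 gives $c_n\gtrsim\delta^\theta$.

*Lower bound in Theorem 2 (iii), and in (iv) for $d=1$.* Let $H=nb^{-2\gamma}$. Since $Hb\ge n$, there is a layer with $2^j\asymp H$ and $C_j\ge16n$. Use its blocks as the boxes. Then $\eta\asymp H^{\beta-\alpha}$ is constant, so (11) holds. By (10),

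$$\tau_R|R|^{\beta-\lambda}\asymp H^{-\kappa},\qquad n^{-1/2}S^\gamma\asymp n^{-1/2}(Hb)^\gamma H^{\beta-\alpha}=H^{-\kappa}.$$

*Lower bound in Theorem 2 (iv) for $d\ge2$.* Use as boxes the blocks of all layers with $n/b\le2^j\le nb^{\lambda-1}$. There are $\asymp L$ such layers. On $\square_j$ we have $\eta\asymp2^{-j\gamma}$, so

$$S\asymp bL,\qquad n\max\eta^{p'}\lesssim b .$$

Since $L\to\infty$, (11) holds for large $n$. The second term of the minimum in (12) is $\asymp n^{-1/2}(bL)^\gamma$. For the first term,

$$\tau_R|R|^{\beta-\lambda}\asymp2^{-j/2}\ge n^{-1/2}b^{\gamma+\lambda/2}\gtrsim n^{-1/2}(bL)^\gamma .$$

This completes the proof of Theorem 2. ∎

*Lower bound in Theorem 3.* Let $\Lambda$ be a single block with $16n\le2^j<32n$. On $\mathcal T(\Lambda)$ we have $\|f\|_{\mathcal A_p^\alpha}\le2^{j\lambda}\|\hat f/\tau\|_2$. Lemma 10, applied with exponent $2$ in place of $p$, gives $2^{j\lambda}c_n\gtrsim2^{j(\beta-\alpha)}$. Hence $c_n\gtrsim n^{-\kappa}$. ∎

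**Remark 11.** The last argument also applies to the first $16n$ frequencies, taken as single points with $\tau=w_{16n}^{-\alpha}$. It gives $c_n(\mathcal A_p^\alpha)_1\gtrsim n^{-\lambda}w_n^{-\alpha}$. Together with the upper bound in $L_2$, this shows that Proposition 1 also holds for $0<p<1$ and $1\le q<2$.

### Dependence on the dimension

*Proof of Theorem 4.* No constant in this proof depends on $d$. Write $c_n=c_n(\mathcal A_p^\alpha)_2=c_n(D_{w^{-\alpha}})$. For $p>1$ let $\Phi_n$ be the right-hand side of (3). For $p\le1$ let

$$\Phi_n=\sup_{M\ge n}w_M^{-\alpha}\min\{1,\ n^{-1}\log(eM/n)\}^\lambda .$$

*Step 1: $c_{K_0n}\lesssim\Phi_n$.* For $p\le1$ this is Lemma 7(b). For $p>1$ put $T_M=n^{-1/2}(\sum_{j=n}^Mw_j^{-\alpha p'})^{1/p'}$, with $T_{n-1}=0$. Let $M\ge n$ be minimal with $T_M\ge w_M^{-\alpha}$. Then $w_M^{-\alpha}\le\Phi_n$, and $T_{M-1}\le\Phi_n$ by minimality. Now apply (4).

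*Step 2: $c_{Kn}\gtrsim_K\Phi_n$ for each $K\in\mathbb N$.* Fix $M\ge n$.

For $p>1$, take the first $\max\{M,16Kn\}$ frequencies as single points, with $\tau_j=\max\{w_j,w_{16Kn}\}^{-\alpha}$. Then (11) holds with $Kn$ in place of $n$. By Lemma 9, $\tau_j\gtrsim_Kw_j^{-\alpha}$ for $j\ge n$, and $\min\tau\gtrsim_Kw_M^{-\alpha}$. Lemma 10 gives $c_{Kn}\gtrsim_K\min\{w_M^{-\alpha},T_M\}$.

For $p\le1$, restrict to real coefficients on the first $4KM$ frequencies and apply Proposition 6 with $m=2Kn$. Since $w_{4KM}\lesssim_Kw_M$, this gives $c_{Kn}\gtrsim_Kw_M^{-\alpha}\min\{1,n^{-1}\log(eM/n)\}^\lambda$.

*Step 3: $c_n\asymp\Phi_n$.* The lower bound is Step 2 with $K=1$. For $n\ge K_0$ and $m=\lfloor n/K_0\rfloor$, Steps 1 and 2 give

$$c_n\le c_{K_0m}\lesssim\Phi_m\lesssim c_{2K_0^2m}\le c_{K_0n}\lesssim\Phi_n .$$

For $n<K_0$ we have $c_n\le1\lesssim\Phi_n$, because $w_n\le n$. This proves (3).

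*Step 4: evaluation of $\Phi_n$ for $p\le1$.* Let $t=w_n$. The choice $M=\nu(2t)$ has $w_M\le2t$, and $\log(eM/n)\gtrsim h(t)$ by Lemma 9 and $n\le\nu(t)$. Hence $\Phi_n\gtrsim t^{-\alpha}\min\{1,h(t)/n\}^\lambda$.

Conversely, $\log(\nu(t)/n)\lesssim h(t)$. This is trivial for $n=1$, and otherwise follows from Lemma 9 because $t\ge2$ and $\nu(t/2)<n$. If $2^it\le w_M<2^{i+1}t$, then $M\le\nu(2^{i+1}t)$, and Lemma 9 gives $\log(eM/n)\lesssim(i+1)h(t)$. As $2^{-i\alpha}(i+1)^\lambda$ is bounded, we get $\Phi_n\lesssim t^{-\alpha}\min\{1,h(t)/n\}^\lambda$. Since $h(t)\asymp h(n)$, this proves (2). ∎

## 3. Best trigonometric $m$-term approximation

For $0<p<2$ and $\alpha>0$, with constants independent of $d$,

$$\sigma_n(\mathcal A_p^\alpha)_2\asymp n^{-\lambda}w_n^{-\alpha}. \tag{14}$$

Even exact values are known, see [14]. We recall a short argument for (14). For the upper bound, keep the first $m=\lfloor n/2\rfloor$ coefficients and the $m$ largest of the others. By Stechkin's inequality the error is at most $(m+1)^{-\lambda}w_{m+1}^{-\alpha}$. For the lower bound, give each of the first $2n$ frequencies the coefficient $(2n)^{-1/p}w_{2n}^{-\alpha}$. In both cases conclude with the doubling property in Lemma 9.

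In the range of [1], Gelfand numbers and best $n$-term widths in $L_2$ have the same order. Dividing Proposition 1, Theorem 2 and (2) by (14) shows exactly where this agreement ends.

**Corollary 12.** *For fixed $d$ and $1<p<2$, as $n\to\infty$,*

$$\frac{c_n(\mathcal A_p^\alpha)_2}{\sigma_n(\mathcal A_p^\alpha)_2}\asymp
\begin{cases}1,&\alpha>1/p',\\ (\log n)^{1/p'},&\alpha=1/p',\\ n^{\lambda(1-\alpha p')},&0<\alpha<1/p'.\end{cases}$$

*For $0<p\le1$ and $\alpha>0$ the quotient is $\asymp\min\{n,\log(2+d/\log(2n))\}^\lambda$, uniformly in $n$ and $d$.*

## 4. Sampling numbers

For $\alpha>\alpha_1$, lower bounds for sampling numbers in $L_q$ are derived in [2] from Proposition 1. Theorem 2 and (1) cover the rest of the range $\alpha>1/p'$.

**Corollary 13.** *Let $1<p<2<q<\infty$ and $1/p'<\alpha\le\alpha_1$. Then for $n\ge3$*

$$\varrho_n(\mathcal A_p^\alpha)_q\gtrsim n^{-\kappa}(\log n)^{2(d-1)\kappa/p'}.$$

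*If $\alpha=\alpha_1$ and $d\ge2$, the right-hand side may be multiplied by $(\log\log n)^{1/p'}$.*

The upper bound $n^{-\kappa}(\log n)^{(d-1)\alpha+3\kappa}$ of [15, Corollary 6.2], which builds on [16], has the same power of $n$. We do not determine the logarithmic factor of the sampling numbers.
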